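# How far can the causal direction turn a decision boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Maximum Entropy (CMAXENT) merges predictors of a binary target into a logistic regression when the covariates are causes, and into Linear Discriminant Analysis (LDA) when they are effects. The two decision boundaries are parallel if all covariances are known, and can differ otherwise. We determine how much they can differ. For any number of covariates and any pattern of missing covariances, if the causal solution exists, the angle between the boundaries after whitening is less than
$$\operatorname{arcsec}\Big(1+\frac1{4\pi^2-2\pi}\Big)\approx13.89^\circ .$$
This constant is optimal, and we find the optimal constant for every class balance and signal strength. For balanced classes, exchanging one solution for the other costs at most 7.72 points of accuracy in one direction and 1.17 in the other. With $k$ classes, the largest possible angle has secant of order $\log k$.

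## 1 Introduction

Models of the same target are often built from different sets of variables. When we combine them, some pairs of variables have never been measured together, and their dependence must be supplied by an inductive bias. CMAXENT [2, 3] does so by maximising entropy one step at a time, from causes to effects. Its answer therefore depends on the assumed causal direction.

Garrido Mejia, Blöbaum, Schölkopf and Janzing [1] studied this dependence for a binary target and two continuous covariates. They proved that the causal and anticausal decision boundaries have the same slope when all second moments are known. They also showed that the slopes can differ when the covariance between the covariates is missing.

How large can the difference become? Suppose that many hospitals each record a few biomarkers, and that we do not know whether the biomarkers cause a disease or result from it. The two assumptions fill in the missing covariances differently, and there may be millions of these. The completed matrices may also be badly conditioned. One might therefore expect that the two merged predictors can be nearly unrelated. We show that they cannot.

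The closest quantitative work we know is that of Bickel and Levina [4]. They compare Fisher's rule with the independence rule through Kantorovich's inequality, and their bound deteriorates with the condition number. Our question is also one about collapsibility of graphical models, since we compare a model fitted without the target to one fitted with it. Frydenberg [5] characterises when such fits agree, whereas we bound their disagreement. Dimension-free stability of log-determinant problems is familiar from self-concordance [6]. We use a direct argument instead, which gives exact constants.

Our contributions are the following.

- We bound the angle between the two boundaries, uniformly over the dimension, the conditioning and the missing covariances.
- We prove that the bound is sharp, and convert it into bounds on the cost of assuming the wrong direction.
- We extend the comparison to $k$ classes and find the exact order of the worst case.

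Section 2 fixes the setting. Section 3 treats binary targets, Section 4 treats several classes, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Notation and preliminaries

### 2.1 Notation

Let $X\in\mathbb R^d$ with $d\ge2$, and let $Y$ take $k$ values, each with positive probability. We code $Y$ by a vector $T=T(Y)\in\mathbb R^{k-1}$ with $\mathbb E[T]=0$ and $\mathbb E[TT^\top]=I$. For binary $Y$ with $q=\mathrm P(Y=1)$, we take $T=(\mathbf 1_{Y=1}-q)/\sqrt{q(1-q)}$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

A *pattern* consists of a graph $G$ on $\{1,\dots,d\}$ and a set $O$ of its vertices. The available data are the law of $Y$ and the moments
$$\mathbb E[X]=0,\qquad \mathbb E[X_iX_j]=s_{ij}\quad(i=j\text{ or }ij\in G),\qquad \mathbb E[X_OT^\top]=M_O\ne0. \tag{1}$$
Thus $G$ records which covariates were observed together, and $O$ records which were observed with the target.

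### 2.2 Matrix completion and CMAXENT

We use the following theorem of Dempster [7] and Grone et al. [8]; see also [9, Theorem 5.2].

> If a symmetric partial matrix with specified diagonal has a positive definite completion, then exactly one such completion maximises the determinant. It is the only positive definite completion whose inverse vanishes at every unspecified entry.

We call it the *max-det completion*. We assume that $(s_{ij})$ has one, and denote it by $C$.

The *causal merge* first maximises the entropy of $X$ under (1), which gives $X\sim\mathcal N(0,C)$. It then maximises $H(Y\mid X)$ under the remaining constraints. We say that it exists if this second step is feasible. The *anticausal merge* starts from the law of $Y$ and maximises the conditional entropy of $X$ given $Y$ under (1).

## 3 Arbitrary missing covariances

We first describe the two merges. Their logistic and Gaussian forms are known [1, 10], as is the bound (2) on the correlation between a normal and a binary variable [11]. We need them for general patterns.

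### 3.1 The causal direction

Let $U$ be the $d\times(k-1)$ matrix whose rows in $O$ form $C_{OO}^{-1}M_O$ and whose other rows vanish. Put $R=U^\top CU$. For binary $Y$ we write $u$ and $r$ for $U$ and $R$. The number $r$ is the squared multiple correlation of $Y$ with $X_O$, computed from $C$.

**Proposition 1 (The causal predictor).** *If the causal merge exists, then $R\prec I$ and its predictor is a function of $U^\top x$. No smaller space of linear forms suffices. For binary $Y$, it exists if and only if*
$$r\le r_q:=\frac{\Phi'(\Phi^{-1}(q))^2}{q(1-q)},\qquad\text{and}\qquad r_q\le r_{1/2}=\frac2\pi. \tag{2}$$
*It is a logistic regression on $u^\top x$ if $r<r_q$, and a threshold on $u^\top x$ if $r=r_q$.*

### 3.2 The anticausal direction

**Proposition 2 (The anticausal predictor).** *Suppose that $R\prec I$. Then the partial covariance matrix of $(X,T)$ has a max-det completion $\begin{pmatrix}\Sigma&M\\M^\top&I\end{pmatrix}$. The anticausal merge is*
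$$X\mid Y\sim\mathcal N(MT,W),\qquad W=\Sigma-MM^\top .$$
*Its predictor is LDA with discriminant directions $V=W^{-1}M$. The matrix $W^{-1}$ is supported on the diagonal and the edges of $G$, and the rows of $V$ outside $O$ vanish.*

For binary $Y$ we write $\phi$ and $v$ for $M$ and $V$.

*Remark 3.* Neither predictor uses a covariate outside $O$. For example, let $d=2$, let $s_{12}$ be known and let $O=\{1\}$. Then $v_2=0$, which gives $\phi_2=s_{12}\phi_1/s_{11}$. This differs from the conclusion of [1, Section 4.1], where the anticausal predictor is said to depend on $X_2$.

### 3.3 The angle between the decision boundaries

Let $Y$ be binary. The two boundaries have normal vectors $u$ and $v$. The Euclidean angle between these depends on the units of the covariates, so we use the two geometries supplied by the merges:
$$\cos\theta_C=\frac{u^\top Cv}{\sqrt{u^\top Cu\;v^\top Cv}},\qquad \cos\theta_W=\frac{u^\top Wv}{\sqrt{u^\top Wu\;v^\top Wv}}.$$
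The first cosine is the correlation of the two scores under the causal merge. The second is their within-class correlation under the anticausal merge. The slope theorem of [1] says that both angles vanish when nothing is missing.

**Theorem 4 (Universal bound on the angle).** *Let $0<r<1$ and $D=2-d+\sqrt{d(d-r)}$. For every pattern, both angles are acute and*
$$\sec\theta_C\le\frac12\Big(D+\frac rD\Big)<1+\frac{r^2}{16-4r}, \tag{3}$$
$$\sec\theta_W\le\frac{D}{1+\sqrt{1-r}}<\frac{4-r}{2+2\sqrt{1-r}}. \tag{4}$$
*In particular, whenever the causal merge exists, $\theta_C<13.9^\circ$ and $\theta_W<17.7^\circ$.*

The proof needs only two scalar consequences of the constraints. The matrix $\Sigma-C$ vanishes on all observed entries, while $C^{-1}$ and $W^{-1}$ vanish on all other entries. Hence $\Sigma-C$ is orthogonal to both. These two identities no longer refer to $G$, and nothing is lost by forgetting the rest.

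**Theorem 5 (Sharpness).** *Fix $0<r<1$, and let $O$ contain all covariates.*

1. *For $d=2$ with $s_{12}$ missing, each of the bounds involving $D$ is attained.*
2. *For the complete bipartite graph on $N+N$ covariates, each of the dimension-free bounds in (3) and (4) is approached as $N\to\infty$.*

Both dimension-free bounds increase with $r$. Setting $r=r_q$ therefore gives the exact supremum of each angle over all data for which the causal merge exists.

| $q$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|
| $\sup\theta_C$ | $13.89^\circ$ | $7.23^\circ$ | $1.47^\circ$ |

For $q=1/2$, two covariates already reach $10.91^\circ$. All further covariates and all possible patterns add less than three degrees.

*Remark 6.* The theorems also apply to a standardised Gaussian response, for which any $r<1$ is possible. Then $u$ is the regression vector obtained by completing the covariance of $X$ first. The vector $v$ is proportional to the one obtained by completing the joint covariance. Letting $r\to1$ shows that the two scores always have correlation above $12/13$ under $C$, and that this constant is optimal.

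### 3.4 What does the wrong direction cost?

**Corollary 7 (Cost of the wrong direction).** *Suppose that the causal merge exists, and let $p_*=\frac1\pi\operatorname{arcsec}\big(1+\frac1{4\pi^2-2\pi}\big)=0.07716\ldots$*

1. *Under the causal merge, the two scores rank two independent inputs in opposite orders with probability less than $p_*$.*
2. *If $q=1/2$ and the data follow the causal merge, the anticausal classifier has excess error less than $p_*$.*
3. *If $q=1/2$ and the data follow the anticausal merge, the causal classifier has excess error less than $0.0117$.*

*The constant $p_*$ is optimal in both places, and $0.0117$ cannot be replaced by $0.0116$.*

For balanced classes, the causal classifier is thus the safer choice in the worst case, provided that it exists. Its existence can be checked from the data using (2).

## 4 More than two classes

With $k$ classes, we compare the column spaces of $U$ and $V$, which are the spaces of linear forms used by the two predictors. They have the same dimension $m$ (Lemma 9). They coincide when nothing is missing, because then $V=U(I-R)^{-1}$.

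Let $\theta_1\ge\dots\ge\theta_m$ be their principal angles in the inner product given by $C$. Let $r_1,\dots,r_m$ be the nonzero eigenvalues of $R$.

**Theorem 8 (The entropy of the target bounds the angles).** *Whenever the causal merge exists,*
$$\sum_{j=1}^m(\sec\theta_j-1)\le\frac14\sum_{j=1}^m\big(1-\sqrt{1-r_j}\big)^2\le\frac{H(Y)}8\le\frac{\log k}8 .$$
*Conversely, there is a constant $c>0$ such that, for every $k\ge2$, some pattern and data admit both merges and have $\sec\theta_1\ge c\log k$.*

So a constant fraction of the total allowance can be spent on a single angle. The two spaces can be nearly orthogonal in one direction, but only if the target has large entropy.

## 5 Discussion

We have found the exact size of the asymmetry in slopes discovered in [1]. For a binary target it is limited by two facts. The two completion problems differ only by the rank-one contribution of the target, and a binary effect can explain at most a fraction $2/\pi$ of the variance of a Gaussian score.

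Our results concern population moments and the two orders in which the target comes first or last. They do not cover mixtures of causes and effects. For unbalanced classes they control rankings, but not intercepts. The error bounds in Corollary 7 assume that the data follow one of the two merges. Finally, Theorem 8 gives the order in $k$, but not the best constant.

## References

[1] S. H. Garrido Mejia, P. Blöbaum, B. Schölkopf and D. Janzing. Causal vs. anticausal merging of predictors. *NeurIPS*, 2024. arXiv:2501.08426.

[2] X. Sun, D. Janzing and B. Schölkopf. Causal inference by choosing graphs with most plausible Markov kernels. *International Symposium on Artificial Intelligence and Mathematics*, 2006.

[3] D. Janzing. Causal versions of maximum entropy and principle of insufficient reason. *Journal of Causal Inference* 9, 2021.

[4] P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 2004.

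[5] M. Frydenberg. Marginalization and collapsibility in graphical interaction models. *Annals of Statistics* 18, 1990.

[6] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] A. P. Dempster. Covariance selection. *Biometrics* 28, 1972.

[8] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58, 1984.

[9] C. Uhler. Gaussian graphical models: an algebraic and geometric perspective. arXiv:1707.04345.

[10] D. Janzing, X. Sun and B. Schölkopf. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

[11] M. Gradstein. Maximal correlation between normal and dichotomous variables. *Journal of Educational Statistics* 11, 1986.

[12] T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Physical Review* 86, 1952.

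## A Derivation of the two predictors

### A.1 Proof of Proposition 1

The feasible kernels $p(y\mid x)$ form a closed, bounded, convex subset of $L^2(\mathcal N(0,C))^k$. Conditional entropy is continuous and strictly concave on this set. If the set is nonempty, there is therefore a unique maximiser.

Put $Z=U^\top X$, so that $\mathbb E[X\mid Z]=CUR^+Z$, where $R^+$ is the pseudoinverse. Replace a feasible kernel by its conditional expectation given $Z$. This preserves the law of $(Z,Y)$, and hence the value $\mathbb E[ZT^\top]=U_O^\top M_O=R$. The new kernel satisfies
$$\mathbb E[XT^\top]=CUR^+R=CU. \tag{5}$$
The rows of $CU$ in $O$ form $M_O$, so the new kernel is feasible. By Jensen's inequality its entropy is no smaller. Thus the maximiser depends only on $Z$ and satisfies (5).

If it also depends only on $U'^\top X$, then the columns of $\mathbb E[XT^\top]$ lie in $C\operatorname{col}U'$. By (5), $\operatorname{col}U\subseteq\operatorname{col}U'$.

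A nonzero linear form in $X$ is a nondegenerate Gaussian, so it cannot equal a function of $Y$. Hence the covariance of $(X,T)$ is positive definite, and so is its Schur complement $I-R$.

Now let $Y$ be binary, and put $\xi=u^\top X/\sqrt r\sim\mathcal N(0,1)$. By the argument above, feasibility amounts to finding a function $0\le p\le1$ with
$$\mathbb E[p(\xi)]=q,\qquad \mathbb E[\xi\,p(\xi)]=\sqrt{rq(1-q)} .$$
Given the first condition, the second expectation is at most $\Phi'(\Phi^{-1}(q))$, with equality only for a threshold.

Take $p$ logistic, with its intercept chosen to give mean $q$. As the slope increases from $0$ to $\infty$, the second expectation moves continuously from $0$ to this maximum. Every $r<r_q$ is therefore attained. A feasible logistic kernel is the maximiser by Gibbs' inequality, because all feasible kernels have the same cross-entropy with it.

Finally, let $z=|\Phi^{-1}(q)|$, and let $\xi_1,\xi_2$ be independent standard normals. Then
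$$4q(1-q)=1-\mathrm P(|\xi_1|\le z,\ |\xi_2|\le z)\ge\mathrm P(\xi_1^2+\xi_2^2>2z^2)=2\pi\Phi'(z)^2 .$$
This gives $r_q\le2/\pi$, with equality at $q=1/2$. ∎

### A.2 Proof of Proposition 2

Since $R\prec I$, the matrix $\begin{pmatrix}C&CU\\U^\top C&I\end{pmatrix}$ is a positive definite completion. So the max-det completion exists.

Consider any feasible law with moments $\Sigma'$ and $M'$. Its conditional differential entropy satisfies
$$h(X\mid Y)\le h(X-M'T)\le\tfrac12\log\det\big(2\pi e(\Sigma'-M'M'^\top)\big).$$
Equality holds when $X-M'T$ is Gaussian and independent of $Y$. The determinant of $\Sigma'-M'M'^\top$ equals that of the joint covariance, so the max-det completion is optimal.

The top blocks of its inverse are $W^{-1}$ and $-W^{-1}M$, which gives the asserted zeros. By Bayes' rule, the log-odds of classes $y$ and $y'$ are $(T(y)-T(y'))^\top V^\top x$ plus a constant. ∎

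## B Derivation of the upper bounds

Write $\hat U=C^{1/2}U$, $\hat V=C^{1/2}V$, $\hat M=C^{-1/2}M$ and $\hat W=C^{-1/2}WC^{-1/2}$. Let $L=C^{1/2}\mathbb R^O$, where $\mathbb R^O$ denotes the vectors supported on $O$. The columns of $\hat U$ and $\hat V$ lie in $L$.

**Lemma 9 (Two trace inequalities).** *If $R\prec I$, there is a positive definite matrix $K$ such that $\hat V=K\hat U$ and*
$$\operatorname{tr}\big[K(I-\hat U\hat U^\top)\big]\le d,\qquad \operatorname{tr}K^{-1}\le d-\operatorname{tr}R. \tag{6}$$
*Moreover, $K^{-1}$ and $\hat W$ agree as bilinear forms on $L$.*

*Proof.* The rows of $M-CU$ in $O$ vanish. Hence $\hat U$ is the orthogonal projection of $\hat M$ onto $L$, column by column.

The matrix $\Delta=W+MM^\top-C$ vanishes on the diagonal and on $G$. The matrices $C^{-1}$ and $W^{-1}$ vanish everywhere else. So $\operatorname{tr}(C^{-1}\Delta)=\operatorname{tr}(W^{-1}\Delta)=0$, which gives
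$$\operatorname{tr}\hat W=d-\|\hat M\|_F^2\le d-\operatorname{tr}R,\qquad \operatorname{tr}\hat W^{-1}=d+\operatorname{tr}(\hat M^\top\hat V)=d+\operatorname{tr}(\hat U^\top\hat V).$$

Write $\hat W$ in blocks $W_{ab}$ with respect to $L\oplus L^\perp$, and set
$$K^{-1}=W_{00}\oplus(W_{11}-W_{10}W_{00}^{-1}W_{01}).$$
Clearly $\operatorname{tr}K^{-1}\le\operatorname{tr}\hat W$. The block inverse formula gives $\operatorname{tr}K\le\operatorname{tr}\hat W^{-1}$. Projecting $\hat W\hat V=\hat M$ onto $L$ gives $W_{00}\hat V=\hat U$, that is, $\hat V=K\hat U$. The inequalities (6) follow. ∎

Now split $\mathbb R^d$ into $\operatorname{col}\hat U$ and its orthogonal complement. Then $\hat U\hat U^\top=R_0\oplus0$, where $R_0$ has eigenvalues $r_1,\dots,r_m$. For some $A,S\succ0$ and some matrix $F$,
$$K=\begin{pmatrix}A&AF\\F^\top A&S+F^\top AF\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}A^{-1}+FS^{-1}F^\top&-FS^{-1}\\-S^{-1}F^\top&S^{-1}\end{pmatrix}.$$
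The column space of $\hat V$ is $\{(b,F^\top b):b\in\mathbb R^m\}$. Hence the eigenvalues of $FF^\top$ are $\tan^2\theta_j$.

Put
$$N=A\oplus S,\qquad P=(I-R_0+FF^\top)\oplus I,\qquad Q=I\oplus(I+F^\top F).$$
The left sides in (6) are $\operatorname{tr}(NP)$ and $\operatorname{tr}(N^{-1}Q)$. By Cauchy–Schwarz applied to $N^{1/2}P^{1/2}$ and $N^{-1/2}Q^{1/2}$, their product is at least $(\operatorname{tr}P^{1/2}Q^{1/2})^2$. Since $F^\top F$ and $FF^\top$ have the same nonzero eigenvalues, we obtain
$$\operatorname{tr}(I-R_0+FF^\top)^{1/2}+(d-m)+\sum_{j=1}^m(\sec\theta_j-1)\le\sqrt{d(d-\operatorname{tr}R)}. \tag{7}$$

### B.1 Proof of Theorem 4

Here $m=1$ and $A$ is a positive scalar. Both angles are acute, because $u^\top Cv=rA$ and $u^\top Wv=r$.

Inequality (7) reads
$$y:=\sec\theta_C+\sqrt{\sec^2\theta_C-r}\le D.$$
We have $\sec\theta_C=\frac12(y+r/y)$, and this expression increases for $y\ge1$. Also $D<2-r/2$, since $\sqrt{d(d-r)}<d-r/2$. This proves (3).

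For the second angle, the last assertion of Lemma 9 gives
$$\sec^2\theta_W=K_{11}(K^{-1})_{11}=1+AFS^{-1}F^\top .$$
Put $S'=S+AF^\top F$. The left sides in (6) are
$$A(1-r)+\operatorname{tr}S'\qquad\text{and}\qquad A^{-1}\sec^2\theta_W+\operatorname{tr}S^{-1}.$$
The matrix $S'^{1/2}S^{-1/2}$ has one singular value $\sec\theta_W$ and $d-2$ singular values equal to $1$. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$\sec\theta_W+d-2\le\sqrt{\operatorname{tr}S'\,\operatorname{tr}S^{-1}} .$$
Applying Cauchy–Schwarz to the two sums now gives
$$\sqrt{1-r}\,\sec\theta_W+\sec\theta_W+d-2\le\sqrt{d(d-r)}.$$
This proves (4). The numerical bounds follow from $r\le2/\pi$. ∎

### B.2 Proof of the upper bound in Theorem 8

Let $N_t=I-tR_0$ for $0\le t\le1$. The function $\operatorname{tr}(N_t+FF^\top)^{1/2}-\operatorname{tr}N_t^{1/2}$ has derivative
$$\tfrac12\operatorname{tr}\big[R_0\big(N_t^{-1/2}-(N_t+FF^\top)^{-1/2}\big)\big].$$
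This is nonnegative because $x\mapsto x^{-1/2}$ is operator decreasing. Comparing $t=1$ with $t=0$ gives
$$\operatorname{tr}(I-R_0+FF^\top)^{1/2}\ge\sum_j\sqrt{1-r_j}+\sum_j(\sec\theta_j-1).$$
The right side of (7) is at most $d-\frac12\sum_jr_j$. Therefore
$$2\sum_j(\sec\theta_j-1)\le\sum_j\Big(1-\frac{r_j}2-\sqrt{1-r_j}\Big)=\frac12\sum_j\big(1-\sqrt{1-r_j}\big)^2 .$$

Put $x_j=-\frac12\log(1-r_j)$. Under the causal merge, $X$ is Gaussian and (5) holds. The entropy bound in Appendix A.2 then yields
$$H(Y)\ge I(X;Y)\ge-\tfrac12\log\det(I-R)=\sum_jx_j .$$
Finally, $(1-e^{-x})^2\le x\int_0^xe^{-2t}\,dt\le x/2$ by Cauchy–Schwarz. ∎

## C Proof of Theorem 5

Put $c=\sqrt{1-r}$. When $O$ contains all covariates, $W$ is the max-det completion of the entries of $C-\phi\phi^\top$ on the diagonal and on $G$.

### C.1 Two covariates

Take unit variances and $\phi_1^2+\phi_2^2=r$. The product $p=\phi_1^2\phi_2^2$ can be any number in $[0,r^2/4]$. We have $C=I$, $W=\operatorname{diag}(1-\phi_i^2)$, $u=\phi$ and $v_i=\phi_i/(1-\phi_i^2)$. Direct calculation gives
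$$\tan^2\theta_C=\frac{p(r^2-4p)}{(r-2p)^2},\qquad \sec^2\theta_W=\frac{(r-2p)(r-r^2+2p)}{r^2(1-r+p)} .$$
The choice $p=r^2/(8-2r)$ gives $\sec^2\theta_C=(4-r)^2/(16-8r)$. The choice $p=c(1-c)^2/2$ gives $\sec^2\theta_W=(4-2r)/(1+c)^2$. Both choices are admissible, and both give equality because $D^2=4-2r$.

### C.2 Complete bipartite graphs

**A planar extremiser.** Let $u_0=(\sqrt r,0)^\top$. We first find a positive definite $2\times2$ matrix $K$ with the desired angle between $u_0$ and $Ku_0$, such that
$$\operatorname{tr}K-rK_{11}+\operatorname{tr}K^{-1}=4-r,\qquad\det(K-I)<0. \tag{8}$$

For $\theta_C$, put $\alpha=1+r^2/(16-4r)$, $\beta=\sqrt{\alpha^2-r}$ and $\tau=\sqrt{\alpha^2-1}$. Then $\alpha+\beta=2-r/2$. Take
$$K=\begin{pmatrix}1/\beta&\tau/\beta\\\tau/\beta&\alpha+\tau^2/\beta\end{pmatrix}.$$
Both $\operatorname{tr}K-rK_{11}$ and $\operatorname{tr}K^{-1}$ equal $\alpha+\beta$, and $\det(K-I)=(1-\alpha)(1+\alpha/\beta)$. So (8) holds. The Euclidean angle between $u_0$ and $Ku_0$ has secant $\alpha$.

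For $\theta_W$, put $\alpha=(4-r)/(2+2c)>1$, and take
$$K=\begin{pmatrix}\alpha/c&\kappa\\\kappa&\alpha\end{pmatrix},\qquad\kappa^2=\frac{\alpha^2-1}c .$$
Both $\operatorname{tr}K-rK_{11}$ and $\operatorname{tr}K^{-1}$ equal $\alpha(1+c)$, and $\det(K-I)=(1-\alpha)(1+1/c)$. Again (8) holds. In the inner product given by $K^{-1}$, the angle has secant $\sqrt{K_{11}K_{22}/\det K}=\alpha$.

**A change of basis.** Since $K-I$ is indefinite, there are linearly independent unit vectors $b_1,b_2$ with $b_a^\top(K-I)b_a=0$. Let $B=(b_1\ b_2)$, and define
$$C_0=(B^\top B)^{-1},\quad W_0=(B^\top KB)^{-1},\quad\phi_0=B^{-1}u_0,\quad\Gamma=C_0-\phi_0\phi_0^\top .$$
The matrices $C_0^{-1}$ and $W_0^{-1}$ have unit diagonal and different off-diagonal entries. By (8),
$$\operatorname{tr}\big[(W_0^{-1}-C_0^{-1})(\Gamma-W_0)\big]=\operatorname{tr}\big[(K-I)(I-u_0u_0^\top-K^{-1})\big]=0.$$
Hence $\Gamma_{12}=(W_0)_{12}$. The diagonals of $\Gamma$ and $W_0$ need not agree. We remove this obstruction by spreading each coordinate over many covariates.

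**The data.** Let $J$ be the $2N\times2$ matrix whose columns are the indicators of the two sides of $G$, divided by $\sqrt N$. Take the data from
$$C=I+J(C_0-I)J^\top,\qquad\phi=J\phi_0 .$$
The inverse $C^{-1}=I+J(C_0^{-1}-I)J^\top$ vanishes at every non-edge, so $C$ is the max-det completion. Also $\phi^\top C^{-1}\phi=|u_0|^2=r$.

For a positive definite $2\times2$ matrix $\Lambda$, let $\Omega$ have diagonal blocks $\Lambda_{11}I$ and $\Lambda_{22}I$, and all remaining entries equal to $\Lambda_{12}/N$. Then $\Omega\succ0$ and $\Omega J=J\Lambda$. Put $\varepsilon=1/(N-1)$. The matrix $\Omega^{-1}$ agrees with $C-\phi\phi^\top$ on the diagonal and on $G$ exactly when
$$\frac1{\Lambda_{aa}}-1=\varepsilon\big(\Gamma_{aa}-(\Lambda^{-1})_{aa}\big)\quad(a=1,2),\qquad(\Lambda^{-1})_{12}=\Gamma_{12}.$$

At $\varepsilon=0$ these equations are solved by $\Lambda=W_0^{-1}$. There, their Jacobian in $(\Lambda_{11},\Lambda_{22},\Lambda_{12})$ is triangular, with diagonal entries
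$$-1,\qquad-1,\qquad-\frac{1+\Lambda_{12}^2}{(1-\Lambda_{12}^2)^2}.$$
The implicit function theorem gives solutions $\Lambda_N\to W_0^{-1}$ for large $N$. By uniqueness of the completion, $W=\Omega^{-1}$.

We now have
$$u=JB^\top u_0,\qquad v=J\Lambda_N\phi_0,\qquad J^\top CJ=C_0,\qquad J^\top WJ=\Lambda_N^{-1}.$$
Since $\Lambda_N\phi_0\to B^\top Ku_0$, the angles $\theta_C$ and $\theta_W$ converge to the planar ones. Moreover, $\phi^\top W^{-1}\phi\to rK_{11}$. ∎

## D Proof of Corollary 7

Two centred jointly Gaussian variables with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$ (Sheppard's formula). Applying this to the difference of two independent inputs proves part 1.

If $q=1/2$, both intercepts vanish. Under the causal merge, the classifiers therefore disagree with probability $\theta_C/\pi$, which bounds the excess error. At $r=2/\pi$ the causal classifier makes no errors, so the excess error equals $\theta_C/\pi$. Theorem 5 now shows that $p_*$ is optimal in parts 1 and 2.

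Under the anticausal merge, put $\delta^2=\phi^\top W^{-1}\phi$. The anticausal and causal classifiers have errors $\Phi(-\delta)$ and $\Phi(-\delta\cos\theta_W)$, respectively. Since $t\,\Phi'(t)\le\Phi'(1)$, the difference is
$$\int_{\delta\cos\theta_W}^{\delta}\Phi'(t)\,dt\le\Phi'(1)\log\sec\theta_W<0.0117 .$$
In the second example of Appendix C.2 with $r=2/\pi$, we have $\sec\theta_W\to1.04921\ldots$ and $\delta\to1.05264\ldots$ The integral then tends to $0.01161\ldots$ ∎

## E Proof of the lower bound in Theorem 8

We construct one instance in which the target makes a fitted variance much larger, and another in which it makes one much smaller. Both use the concentration of variance in a single mode that is known from the spherical model [12]. We then add a weak signal that involves both modes.

**The graph.** In the rook graph, two cells of an $n\times n$ array are adjacent if they share a row or a column. Let $G_0$ be its bipartite double cover. This graph has $d_0=2n^2$ vertices and is vertex- and edge-transitive.

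Put $\nu=n-1$, and let $\mathcal A$ be the adjacency matrix of $G_0$ divided by $2\nu$. Its eigenvalues are
$$\pm1,\qquad\pm\lambda=\pm\frac{\nu-1}{2\nu},\qquad\pm\frac1\nu,$$
with multiplicities $1$, $2\nu$ and $\nu^2$ for each sign. Let $\Pi_\pm$ be the projections onto the eigenspaces of $\pm\lambda$. All limits below are for $\nu\to\infty$ unless stated otherwise.

By transitivity, a function of $\mathcal A$ is constant on the diagonal and constant on the edges. Two such matrices therefore agree on the pattern exactly when they have the same trace and the same inner product with $\mathcal A$.

For $0<\beta<1$, put $Q_\beta=(I-\beta\mathcal A)^{-1}$ and
$$f(\beta)=\operatorname{tr}(\mathcal AQ_\beta)=2\beta\Big[\frac1{1-\beta^2}+\frac{2\nu\lambda^2}{1-\beta^2\lambda^2}+\frac1{1-\beta^2/\nu^2}\Big].$$
Then $\operatorname{tr}Q_\beta=d_0+\beta f(\beta)$. Take $\beta_1=0.9$ and $\beta_2=1-10/\nu$, and write $f_i=f(\beta_i)$. Both $f_i$ are $O(\nu)$, and
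$$\frac{f_2-f_1}\nu\to\gamma:=\frac1{10}+\frac43-\frac{3.6}{3.19}=0.3048\ldots$$

**Two instances.** In the first, take $C=\alpha Q_{\beta_1}$, $W=Q_{\beta_2}$ and $E=b\,\Pi_-$. The matrices $C-E$ and $W$ agree on the pattern when
$$\alpha(d_0+\beta_1f_1)-2\nu b=d_0+\beta_2f_2,\qquad\alpha f_1+2\nu\lambda b=f_2 .$$
In the second, take $C=\alpha Q_{\beta_2}$, $W=Q_{\beta_1}$ and $E=b\,\Pi_+$. The conditions are
$$\alpha(d_0+\beta_2f_2)-2\nu b=d_0+\beta_1f_1,\qquad\alpha f_2-2\nu\lambda b=f_1 .$$
In each system, eliminating $b$ gives $\alpha\to1$, since $d_0/\nu\to\infty$. The second equation then gives $b\to\gamma>0$.

The nonzero eigenvalues of $C^{-1}E$ tend to $1.45\gamma$ in the first instance and to $\gamma/2$ in the second. Both limits are below $1/2$. On the constant vector, $C^{1/2}W^{-1}C^{1/2}$ has eigenvalue $\kappa_-\sim100/\nu$ in the first instance and $\kappa_+\sim\nu/100$ in the second.

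**The target.** Fix a large $\nu$, and let $G$ be the disjoint union of two copies of $G_0$. From now on, $C$, $W$ and $E$ denote the direct sums of the two instances. Let $e_-$ and $e_+$ be the unit constant vectors on the two copies. They are orthogonal to $\operatorname{col}E$. Put
$$\psi=\frac{e_+}{\sqrt{\kappa_+}}+\frac{e_-}{\sqrt{\kappa_-}},\qquad \hat E_\eta=C^{-1/2}EC^{-1/2}+\eta\,\psi\psi^\top .$$
For small $\eta>0$, this matrix has rank $m=4\nu+1$ and nonzero eigenvalues $r_j<1/2$. Its column space is $\mathcal U=\operatorname{col}E\oplus\mathbb R\psi$.

Let $X\sim\mathcal N(0,C)$, and let $\xi_1,\dots,\xi_m$ be the coordinates of $C^{-1/2}X$ along corresponding orthonormal eigenvectors. Generate $Y_j\in\{\pm1\}$ from $\xi_j$, independently over $j$, by a logistic regression with zero intercept and $\mathbb E[Y_j\xi_j]=\sqrt{r_j}$. This is possible by Proposition 1, since $r_j<2/\pi$.

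Take $Y=(Y_1,\dots,Y_m)$, which is uniform on $2^m$ classes. Code it by the products of nonempty sets of its coordinates. Products of two or more coordinates are uncorrelated with $X$, so $\hat M\hat M^\top=\hat E_\eta$. Take the data from this law, with $O$ containing all covariates. Since $C^{-1}$ vanishes at the non-edges, $C$ is the max-det completion. The causal merge therefore exists, and $\operatorname{col}\hat U=\mathcal U$.

**The angle.** The anticausal covariance $W_\eta$ is the max-det completion of the observed entries of $C-C^{1/2}\hat E_\eta C^{1/2}$. By construction, $W_0=W$.

The completion depends continuously on the data, by the inverse function theorem. Indeed, the map from a precision matrix $\Omega$ supported on the pattern to the observed entries of $\Omega^{-1}$ has injective derivative, because $\operatorname{tr}(\Xi\,\Omega^{-1}\Xi\,\Omega^{-1})>0$ for symmetric $\Xi\ne0$.

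Hence, as $\eta\to0$, the space $\operatorname{col}\hat V$ tends to $K\mathcal U$, where $K=C^{1/2}W^{-1}C^{1/2}$. This matrix preserves $\operatorname{col}E$ and satisfies $Ke_\pm=\kappa_\pm e_\pm$. The largest principal angle thus tends to the angle between $\psi$ and $K\psi$, whose secant is
$$\frac{\kappa_++\kappa_-}{2\sqrt{\kappa_+\kappa_-}}\sim\frac\nu{200}.$$

This proves the lower bound for $k=2^{4\nu+1}$ and all large $\nu$. Splitting a class at random, independently of $X$, changes neither column space, so the bound extends to all large $k$. Small $k$ are covered by decreasing $c$. ∎
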